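# Limits of Nearest Neighbor Kernel Estimators for Image Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two limitations of the image classifier of Póczos, Xiong, Sutherland and Schneider. It estimates divergence kernels from $k$-nearest neighbor distances, projects the Gram matrix onto the positive semi-definite cone, and trains an SVM. We consider $T$ images with $n$ features each, a fixed $k\ge3$, and densities bounded above and below on a cube in dimension $d\ge3$.

First, the estimator reverses the contrast of certain fine textures. For fixed $T$ we construct problems, depending on $n$, in which the method misclassifies every test image with probability tending to one, although the exact kernel makes no errors. One problem defeats any given finite grid of values of $k\geq3$, Rényi orders in $(0,1)$, and kernel widths.

Second, consider the Hellinger kernel, with negative squared distances set to zero, and $s$-Hölder densities. Each raw Gram entry has expected error $O(\varepsilon)$, where $\varepsilon=n^{-\min(2s,1)/d}$. After projection, the worst-case expected error of an entry tends to zero if and only if $T\varepsilon\to0$. No deterministic nonnegative 1-Lipschitz function of the eigenvalues improves this threshold.

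## 1. Introduction

An image is often described by an unordered set of local feature vectors, which can be regarded as a sample from a distribution attached to the image. Póczos et al. [13] built a successful classifier on this view. They estimate the divergence between each pair of images from $k$-nearest neighbor ($k$-NN) distances and insert it into a Gaussian kernel. They then delete the negative eigenvalues of the Gram matrix and pass the result to an SVM.

Their theory shows that the divergence estimate for one fixed pair of densities is consistent. One might hope to strengthen it in two ways. The first hope is that the method degrades gracefully, so that detail finer than the spacing of the sample is at worst ignored. The second is that accurate entries remain accurate after the projection, at least when the true kernel is positive semi-definite (PSD). In this paper we show that both fail.

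Fine detail can be inverted. For a suitable texture $g$, the estimator judges two samples from $1+g$ to be *less* alike, on average, than a sample from $1+g$ and one from $1-g$. This can drive the test error to 100%, even when a linear statistic reveals every label.

The projection can multiply the error of an entry by the number of images. We determine exactly how many images it tolerates in the worst case. However smooth the densities are, the number is $o(n^{1/d})$.

Section 2 discusses earlier results and Section 3 fixes the model. We state the theorems in Section 4, build the examples in Section 5, and comment on their scope in Section 6. The supplementary material completes the proofs.

## 2. Related Work

The estimator is due to Póczos and Schneider [12]. Singh and Póczos [15] and Ryu et al. [14] bound the bias and variance of fixed-$k$ estimators, and Gao et al. [5] treat the boundary bias for entropy. Berrett and Samworth [1] construct efficient weighted versions, and Krishnamurthy et al. [10] prove minimax lower bounds. These works measure the size of the error for one pair of densities, and our Lemma 8 is a bound of the same kind. Our main results depend instead on how the errors for different pairs line up.

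Sutherland et al. [16] discuss the projection step and its alternatives, and Chen et al. [3] compare ways to modify a spectrum. The standard guarantee is that projection cannot increase Frobenius error; see Goulart et al. [6]. Hansen [7] studies the average squared error of the nearest correlation matrix under entrywise noise. Such bounds leave room for large errors in individual entries. For this reason Liu et al. [11] and Datta and Zou [4] project in the maximum norm. We know of no earlier entrywise lower bound for projected divergence kernels.

Kowalczyk and Chapelle [9] analyzed *anti-learning*: kernel classifiers can err on every test point when similarities between classes exceed those within classes. The last step of our first example follows their argument. What is new is that a consistent estimator creates this structure from a true kernel that has the opposite one. Bleakley and Ramdas [2] found worse-than-chance behavior in a different setting, the 1-NN rule with one training point per class.

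Contrast reversal is familiar in optics, where a defocused lens has a transfer function that takes negative values [8]. Our proof of the analogous fact adapts the classical observation that a nonconstant positive definite function cannot be flat to second order at the origin.

## 3. Formal Problem Setting

Throughout, $d\ge3$, $k\ge3$, and $\Omega=[-\frac12,\frac12]^d$. Let $\mathcal P$ be the set of densities on $\Omega$ with $\frac12\le p\le2$. For $s>0$, let $\mathcal P_s$ consist of those with Hölder norm $\|p-1\|_{C^s(\Omega)}\le1$. We observe $T$ independent images, the $i$th being an i.i.d. sample of size $n$ from $p_i\in\mathcal P$.

Fix $0<\alpha<1$ and put $\gamma=1-\alpha$. The affinity $A(p,q)=\int p^\alpha q^\gamma$ is estimated in [13] by

$$\widehat A=\frac{\Gamma(k)^2}{\Gamma(k+\gamma)\Gamma(k-\gamma)}\cdot\frac1n\sum_{l=1}^n\left(\frac{(n-1)\rho_l^d}{n\,\nu_l^d}\right)^{\gamma}.$$

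Here $X_{1:n}\sim p$ and $Y_{1:n}\sim q$ are independent, and $\rho_l,\nu_l$ are the distances from $X_l$ to its $k$th nearest neighbor among the other $X$'s and among the $Y$'s. We write $\bar A(p,q)=\mathbb E\widehat A$.

The volume of the unit ball is $\bar c$. Positive constants $c,C$ may depend on fixed parameters but not on $n$. In Theorems 2 and 3 they do not depend on $T$.

### 3.1. Kernels and the Classifier

Let $\psi(a)=\exp(-\mu(a)^2/2\sigma^2)$. The *Rényi kernel* has $\mu(a)=-\gamma^{-1}\log a$. The *Hellinger kernel* has $\alpha=\frac12$ and $\mu(a)=\sqrt{\max(1-a,0)}$. The true Gram matrix is

$$G_{ij}=\tfrac12\big[\psi(A(p_i,p_j))+\psi(A(p_j,p_i))\big].$$

Its estimate $\widehat G$ uses $\widehat A$ off the diagonal and has the exact diagonal $\widehat G_{ii}=1$. The diagonal and the truncation, which keeps the Hellinger distance real, are our conventions; [13] does not specify them.

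For a symmetric matrix $M$, we obtain $f(M)$ by applying $f$ to its eigenvalues. The PSD projection $M_+$ corresponds to $f(x)=\max(x,0)$.

Given a Gram matrix $K$ and training labels $y_i=\pm1$, the SVM maximizes

$$\sum_i\lambda_i-\tfrac12\sum_{i,j}\lambda_i\lambda_jy_iy_jK_{ij}\quad\text{subject to}\quad\sum_i\lambda_iy_i=0,\quad 0\le\lambda_i\le C_{\rm svm}.$$

It labels test image $t$ by the sign of $\sum_i\lambda_iy_iK_{it}+b_0$. As in [13], $b_0$ is the average of $y_j-\sum_i\lambda_iy_iK_{ij}$ over the $j$ with $\lambda_j>0$. The method under study takes $K=\widehat G_+$.

## 4. Limits of Nonparametric Kernel Estimation

**Theorem 1 (Every test image is misclassified).** *Fix a finite set of pairs $(k,\alpha)$ with $k\ge3$ and $0<\alpha<1$, a compact set of widths $\sigma>0$, and integers $T>2N\ge2$. There are $\eta_0>0$ and smooth functions $\beta_1,\dots,\beta_T$ and $g_n$ with the following property.*

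*Take any labels such that the first $2N$ images, used for training, contain $N$ from each class. Let $\eta=\eta_n\le\eta_0$ satisfy $n^{1/4}\eta_n\to\infty$, and put*

$$p_i=1+\beta_i+y_i\,\eta\,g_n .$$

*Then $p_i\in\mathcal P$. With probability tending to one, the following hold simultaneously for all the given parameters, both kernels, and all $C_{\rm svm}>0$.*

*(a) $\widehat G_+=\widehat G$, and the SVM using this matrix misclassifies every test image.*

*(b) The SVM using $G$ classifies every test image correctly.*

*(c) The sum of $g_n$ over the features of image $i$ has sign $y_i$, for every $i$.*

The theorem covers the main grid for the image experiments of [13], namely $k=5$ and $\alpha\in\{0.5,0.8,0.9,0.99\}$. Cross-validation over that grid therefore cannot help.

We may take $\eta$ constant, so that the two possible densities of an image stay a constant distance apart in $L_1$. If $d>4s$, we may instead take small $\beta_i$ and $\eta=cn^{-s/d}$. Then $p_i\in\mathcal P_s$ and every entry of $\widehat G-G$ tends to zero in probability, yet every prediction is wrong.

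### 4.1. The Cost of the PSD Projection

We now fix $k,\sigma,s$ and use the Hellinger kernel. Here $G$ is PSD, being a Gaussian kernel matrix of the points $\sqrt{p_i}\in L_2$, so the projection has only estimation error to repair. Put

$$\varepsilon=n^{-\min(2s,1)/d},\qquad\tau=T\varepsilon,\qquad\mathcal R_f=\sup_{p_1,\dots,p_T\in\mathcal P_s}\ \max_{i,j}\ \mathbb E\big|f(\widehat G)_{ij}-G_{ij}\big|.$$

Write $\mathcal R_+$ for the risk of the projection. Without any repair, the risk is $O(\varepsilon)$ for all $T$, by Lemma 8.

**Theorem 2 (Entrywise error of the projection).** *There are $n_0,T_0$ such that, for all $n\ge n_0$ and $T\ge T_0$,*

$$c\min\{\tau,\sqrt\tau,\varepsilon\sqrt n\}\le\mathcal R_+\le C\min\{\tau,\sqrt\tau\}.$$

*The lower bound holds even if only off-diagonal entries are counted.*

Since $\varepsilon\sqrt n\to\infty$, we have $\mathcal R_+\to0$ exactly when $T=o(1/\varepsilon)$. The two bounds match for $T\le\varepsilon n$. If $\tau\to\infty$, the error diverges, although all entries of $G$ and $\widehat G$ lie in $[0,1]$.

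One might instead flip the negative eigenvalues, shrink the spectrum, or shift it by a preset amount before clipping. The next theorem covers these choices.

**Theorem 3 (Eigenvalue filters).** *For $n\ge n_0$ and $T\ge T_0$,*

$$c\min\{\tau,1\}\le\inf_f\mathcal R_f\le C\min\{\tau,1\}.$$

*The infimum is over deterministic 1-Lipschitz functions $f:\mathbb R\to[0,\infty)$, which may depend on $n$ and $T$.*

## 5. Examples

Both examples start from an exact formula for the mean. For $p\in\mathcal P$, $x\in\Omega$ and $0<u<1$, let $r_p(x,u)$ be the radius of the ball about $x$ with $p$-mass $u$. Put $p_u(x)=u/(\bar c\,r_p(x,u)^d)$. Convexity of $\Omega$ gives $c\le p_u\le2$, so $r_p(x,u)\asymp u^{1/d}$.

Given $X_l=x$, the masses of its two $k$-NN balls are independent, with laws $\mathrm{Beta}(k,n-k)$ and $\mathrm{Beta}(k,n+1-k)$. Absorbing their powers $\pm\gamma$ into the Beta densities gives

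$$\bar A(p,q)=Q_n\int_\Omega p(x)\,\mathbb E\big[p_{U_+}(x)^{-\gamma}\big]\,\mathbb E\big[q_{U_-}(x)^{\gamma}\big]\,dx, \tag{1}$$

where $U_+\sim\mathrm{Beta}(k+\gamma,n-k)$, $U_-\sim\mathrm{Beta}(k-\gamma,n+1-k)$, and

$$Q_n=\Big(\frac{n-1}{n}\Big)^\gamma\frac{\Gamma(n)\Gamma(n+1)}{\Gamma(n+\gamma)\Gamma(n+1-\gamma)}=1+O(1/n).$$

The variables $nU_\pm$ converge in law to $\mathrm{Gamma}(k\pm\gamma,1)$, and $\mathbb P(U_\pm>u)\le Ce^{-cnu}$. In particular, (1) is *local*: for fixed $\ell>0$, the integrand at $x$ depends only on the densities in $B(x,\ell)$, up to $O(e^{-cn})$.

### 5.1. A Texture with Reversed Contrast

Let $Z_\pm$ be uniform in a centered ball whose volume has law $\mathrm{Gamma}(k\pm\gamma,1)$. Define

$$\chi_\pm(t)=\mathbb E\cos(tZ_{\pm,1}),\qquad H(t)=\chi_-(t)\big(1-\gamma\chi_+(t)\big).$$

We will see that $H$ is the frequency response of the estimator.

**Lemma 4.** *For any finite set of pairs $(k,\alpha)$, there are finitely many distinct $t_l>0$ and weights $\omega_l>0$, with $\sum_l\omega_l=1$, such that $\sum_l\omega_l^2H(t_l)<0$ for every pair.*

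*Proof.* The density of $Z_\pm$ and its gradient are

$$w_\pm(z)=\frac1{\Gamma(k\pm\gamma)}\int_{\bar c|z|^d}^\infty v^{k\pm\gamma-2}e^{-v}\,dv,\qquad\nabla w_\pm(z)=-c_\pm|z|^{d(k\pm\gamma-1)-2}e^{-\bar c|z|^d}z,$$

with $c_\pm>0$. Since $d(k-\gamma-1)>2$, both densities are $C^2$ with rapidly decaying derivatives, and $\Delta w_-(0)=0$. Their Fourier transforms are $\chi_\pm(|\xi|)$.

Let $\phi_\varrho$ be the Gaussian density with covariance $\varrho I$. Fourier inversion and Plancherel's theorem give

$$\frac1{(2\pi)^d}\int|\xi|^2e^{-\varrho|\xi|^2/2}H(|\xi|)\,d\xi=-(\phi_\varrho*\Delta w_-)(0)-\gamma\int(\phi_\varrho*\nabla w_+)\cdot\nabla w_- .$$

As $\varrho\to0$, the right side tends to $-\gamma\int\nabla w_+\cdot\nabla w_-$. This is negative because both gradients point toward the origin.

Fix $\varrho$ so that the left side is negative for all the given pairs. Pass to polar coordinates, take a Riemann sum that is negative for all of them, and normalize the weights. ∎

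Fix a smooth radial $\varphi\not\equiv0$, supported in $B(0,\frac18)$, with $0\le\varphi\le1$. Define a fine and a coarse texture by

$$g_n(x)=\varphi(x)\sum_l\omega_l\sin(t_ln^{1/d}x_1),\qquad g_0(x)=\varphi(x)\,x_1 .$$

Both are odd in $x_1$ and bounded by 1. Also $\|g_n\|_{C^s}\le Cn^{s/d}$.

For $h=\eta g_n+\delta g_0$ put $[h]=|\eta|+|\delta|$. Given also $h'=\eta'g_n+\delta'g_0$, define the *contrast*

$$\Lambda(h,h')=\tfrac12\big[\bar A(1+h,1+h')-\bar A(1+h,1-h')\big].$$

Reflection in $x_1$ shows that

$$\bar A(1+h,1+h')=\bar A(1-h,1-h'). \tag{2}$$

**Lemma 5 (Contrast reversal).** *For each pair $(k,\alpha)$ in Lemma 4 there are $b_1,b_2>0$ such that, uniformly for $\frac1n\le[h],[h']\le\frac12$,*

$$\Lambda(h,h')=-b_1\eta\eta'+b_2\delta\delta'+[h][h']\cdot O\big([h]+[h']+o(1)\big).$$

*Proof.* By (1) and (2), $\Lambda(h,h')=Q_n\int F_hS_{h'}$. Here $F_h$ and $S_h$ are the odd parts, under $h\mapsto-h$, of $(1+h)\,\mathbb E[(1+h)_{U_+}^{-\gamma}]$ and $\mathbb E[(1+h)_{U_-}^{\gamma}]$ respectively. Let $\mathcal M_uh(x)$ be the average of $h$ over the ball of volume $u$ about $x$.

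Outside an event of probability $O(e^{-cn})$, all the radii involved are at most $\frac18$. If $|x|>\frac14$, the balls miss the support of $h$ and contribute nothing to the odd parts. If $|x|\le\frac14$, the ball of mass $u$ lies in $\Omega$ and has volume $u(1+O([h]))$. Therefore

$$(1+h)_u(x)=1+\mathcal M_uh(x)+O([h]^2). \tag{3}$$

It follows that, uniformly in $x$,

$$F_h=h-\gamma\,\mathbb E\mathcal M_{U_+}h+O([h]^2),\qquad S_h=\gamma\,\mathbb E\mathcal M_{U_-}h+O([h]^2).$$

Uniform continuity of $\varphi$, symmetry of balls, and the convergence of $nU_\pm$ give the uniform expansions

$$\mathbb E\mathcal M_{U_\pm}g_0=g_0+o(1),\qquad\mathbb E\mathcal M_{U_\pm}g_n=\varphi\sum_l\omega_l\chi_\pm(t_l)\sin(t_ln^{1/d}x_1)+o(1).$$

Multiply and integrate. The Riemann–Lebesgue lemma removes the cross terms and leaves

$$b_1=-\tfrac\gamma2\|\varphi\|_2^2\sum_l\omega_l^2H(t_l),\qquad b_2=\alpha\gamma\|g_0\|_2^2 .$$

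Both are positive, the first by Lemma 4. ∎

### 5.2. Two Densities with No Contrast

For the projection bounds we need two distinct densities whose contrast vanishes.

**Lemma 6.** *Use the Hellinger kernel. For large $n$ there is $h=\eta g_n+\delta g_0$ with $\delta\asymp[h]\asymp\sqrt\varepsilon$ and $1\pm h\in\mathcal P_s$ such that*

$$\psi\big(\bar A(1+h,1+h)\big)=\psi\big(\bar A(1+h,1-h)\big).$$

*Proof.* Suppose $s\le\frac12$, and take $\eta=cn^{-s/d}=c\sqrt\varepsilon$ with $c$ small. By Lemma 5, $\Lambda(h,h)$ is negative at $\delta=\frac12\eta\sqrt{b_1/b_2}$ and positive at $\delta=2\eta\sqrt{b_1/b_2}$. It is continuous in $\delta$ by (1) and bounded convergence, so it vanishes in between.

Now suppose $s>\frac12$, so that $\varepsilon=n^{-1/d}$. We use the boundary. For $p\equiv1$, the value $p_u(x)$ is the fraction of the ball that lies in $\Omega$, which is nonincreasing in $u$ by convexity. Also $U_+$ is stochastically larger than $U_-$, since their likelihood ratio is increasing. With $V=p_{U_-}(x)^\gamma\le1$ and an independent copy $V'$, the integrand of (1) is thus at least

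$$\mathbb E[V^{-1}]\,\mathbb E[V]=1+\mathbb E\frac{(V-V')^2}{2VV'}\ge1+\operatorname{Var}V.$$

Let $x$ be at distance between $\varepsilon$ and $2\varepsilon$ from $\partial\Omega$. Then $V=1$ when $nU_-\le\bar c$, and $V\le1-c$ when $nU_-\ge4^d\bar c$. Both events have probability bounded below, so $\operatorname{Var}V\ge c$ on a set of volume of order $\varepsilon$. Hence $\bar A(1,1)\ge1+c\varepsilon$.

Take $h=\delta g_0$ with $\delta=c'\sqrt\varepsilon$. Up to $O(e^{-cn})$, passing from the pair $(1,1)$ to $(1+h,1\pm h)$ changes the integrand only on $B(0,\frac14)$. By (3), it changes there from 1 to $\sqrt{(1+h)(1\pm h)}+O(\delta^2+\delta\varepsilon)$. Since $\int h=0$,

$$\bar A(1+h,1\pm h)\ge1+c\varepsilon-C(\delta^2+\delta\varepsilon)>1$$

when $c'$ is small. Both values of $\psi$ are then 1. ∎

The second case relies on the truncation in Section 3.1. In the first case the two means themselves are equal.

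## 6. Discussion and Conclusion

The two limitations call for different remedies. Theorem 3 concerns eigenvalue filters only. The PSD matrix nearest to $\widehat G$ in maximum norm [4, 11] has error at most $2\max_{ij}|\widehat G_{ij}-G_{ij}|$. By Lemma 8 this has mean $O(\varepsilon+T/\sqrt n)$, so that repair tolerates $T=o(\sqrt n)$. In Theorem 1, however, $\widehat G$ is already positive definite. No repair that leaves such matrices alone can help there.

Our results are worst-case statements, and the densities vary with $n$. They do not contradict consistency for a fixed pair, or the good empirical results of [13]. The large errors in Theorem 2 occur within a small group of unusual images, and the average error over all entries remains $O(\varepsilon)$. We have not treated $k\le2$, or found the exact growth of $\mathcal R_+$ for $T>\varepsilon n$.

## A. Supplementary Material

### A.1. Basic Estimates

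The first lemma is standard.

**Lemma 7.** *If $f$ is 1-Lipschitz and $M,M'$ are symmetric, then $\|f(M)-f(M')\|_F\le\|M-M'\|_F$.*

*Proof.* In terms of orthonormal eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$, the square of the left side is $\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle x_i,x_j'\rangle^2$. Compare this with the same expression for $f(x)=x$. ∎

**Lemma 8.** *Uniformly over $p,q\in\mathcal P$, $\operatorname{Var}\widehat A\le C/n$. Uniformly over $p,q\in\mathcal P_s$, $|\bar A(p,q)-A(p,q)|\le C\varepsilon$.*

*Proof of the variance bound.* Replace one of the $2n$ points, $Z$, by an independent copy $Z'$. By the Efron–Stein inequality, it suffices to show that the change in $\sum_l(\rho_l/\nu_l)^{d\gamma}$ has bounded second moment.

Delete $Z$. For each remaining $X_l$, let $R_l$ be the larger of its two $k$-NN distances, and let $\nu_l^-$ be its $(k-1)$th nearest neighbor distance among the $Y$'s. Whichever of $Z,Z'$ is inserted, the $l$th summand is at most $\xi_l=(R_l/\nu_l^-)^{d\gamma}$. Its two values agree unless $Z$ or $Z'$ is within $R_l$ of $X_l$.

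Conditionally on $X_l$ and any one other $X_{l'}$, binomial tail bounds give

$$\mathbb P(nR_l^d>t)\le Ce^{-ct},\qquad\mathbb P\big(n(\nu_l^-)^d<t\big)\le Ct^{k-1}.$$

Since $2\gamma<k-1$, the variable $\xi_l$ has a bounded conditional moment of some order greater than 2. For any fixed $z$, Hölder's inequality then gives

$$\mathbb E\big[\xi_l^2\,\mathbf 1\{|X_l-z|\le R_l\}\mid X_l,X_{l'}\big]\le Ce^{-cn|X_l-z|^d}.$$

Now $\int e^{-cn|x-z|^d}dx=O(1/n)$. Expanding the square and applying conditional Cauchy–Schwarz to each cross term, we get

$$\mathbb E\Big(\sum_l\xi_l\,\mathbf 1\{|X_l-z|\le R_l\}\Big)^2\le Cn\cdot\frac1n+Cn^2\cdot\frac1{n^2}.$$

Apply this with $z=Z$ and $z=Z'$, which are independent of the remaining points. If $Z$ is one of the $X$'s, its own summand has bounded second moment by the same tail bounds. ∎

*Proof of the bias bound.* We may assume $s\le\frac12$, because smoother classes are uniformly $\frac12$-Hölder. Fix $u$, and let $\ell=Cu^{1/d}$ bound all the radii $r_p(x,u)$. At distance at least $\ell$ from $\partial\Omega$ we have $p_u=p+O(\ell^s)$. Thus

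$$\int(p_u-p)^2=O(\ell^{2s}+\ell)=O(\ell^{2s}).$$

Let $w$ have bounded $C^s$ norm, and put

$$J(x,y)=\frac{w(x)\,\mathbf 1\{|x-y|\le r_p(x,u)\}}{\bar c\,r_p(x,u)^d}.$$

Away from the boundary, $w(x)(p_u(x)-p(x))=\int J(x,y)(p(y)-p(x))\,dy$. Integrating and antisymmetrizing gives

$$\int w\,(p_u-p)=\tfrac12\iint_{\Omega^2}\big(J(x,y)-J(y,x)\big)\big(p(y)-p(x)\big)\,dy\,dx+O(\ell). \tag{4}$$

Suppose $x$ is at least $2\ell$ from $\partial\Omega$ and $|x-y|\le\ell$. Then $r_p(y,u)=r_p(x,u)(1+O(\ell^s))$ and $w(y)=w(x)+O(\ell^s)$. Hence $\int|J(x,y)-J(y,x)|\,dy=O(\ell^s)$. For the remaining $x$, which have total volume $O(\ell)$, this integral is $O(1)$. So (4) is $O(\ell^{2s})$.

The same bounds hold for $q$. In (1), use the expansion

$$p\,p_u^{-\gamma}q_{u'}^\gamma=p^\alpha q^\gamma\Big(1-\gamma\frac{p_u-p}p+\gamma\frac{q_{u'}-q}q\Big)+O\big((p_u-p)^2+(q_{u'}-q)^2\big).$$

The claim follows from $\mathbb EU_\pm^{2s/d}=O(\varepsilon)$ and $Q_n=1+O(1/n)$. ∎

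### A.2. Proof of Theorem 1

**The densities.** Take $g_n$ from Section 5.1 and write $h=\eta g_n$. Let $\beta_1,\dots,\beta_T$ be translates of one nonzero smooth function with integral zero and $C^1$ norm at most $\frac12$. Choose them so that their supports, the ball $B(0,\frac18)$, and $\partial\Omega$ are at positive distance from one another. Then $p_i\in\mathcal P$ for $\eta\le\frac12$.

Under $p_i$, the mean of $g_n$ is $y_i\eta\|g_n\|_2^2$, and $\|g_n\|_2^2$ has a positive limit. Hoeffding's inequality proves (c).

**The Gram matrix.** Locality and translation invariance of (1), together with (2), give for $i\ne j$

$$\bar A(p_i,p_j)=\bar A(1+h,1+y_iy_jh)+\bar A(1+\beta_1,1+\beta_2)-\bar A(1,1)+O(e^{-cn}).$$

The right side has the form $a_n+y_iy_j\Lambda(h,h)+O(e^{-cn})$. By (3) and Lemma 8,

$$a_n=A(1+\beta_1,1+\beta_2)+O(\eta)+o(1).$$

For small $\eta_0$ and large $n$, all these means therefore lie in a fixed compact subinterval of $(0,1)$. Near that interval $\psi\le1-c$ and $c\le\psi'\le C$, uniformly over the given parameters. Lemma 5 gives $-\Lambda(h,h)\asymp\eta^2$. Using the variance bound, we obtain

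$$\widehat G=\kappa I+a\mathbf 1\mathbf 1^\top-\theta\,yy^\top+E, \tag{5}$$

where $\kappa\ge c$, $a>0$, $\theta\asymp\eta^2$, and $\max_{ij}|E_{ij}|=O_P(n^{-1/2})$ uniformly over the parameters.

Decrease $\eta_0$ so that $3T\theta<\kappa$. Since $\eta^2\sqrt n\to\infty$, we have $\max|E_{ij}|\le\theta/3$ with probability tending to one. We work on this event. The entries of $E-\theta yy^\top$ are at most $4\theta/3$ in absolute value, so its operator norm is less than $\kappa$. Thus $\widehat G$ is positive definite.

**The classifier.** Let $\lambda$ be optimal and put $L=\sum_i\lambda_i$. We have $L>0$, because a small constant vector is feasible and has positive objective. By (5) and the constraint $\sum_i\lambda_iy_i=0$, the derivative of the objective in $\lambda_i$ is within $4\theta L/3$ of $1-\kappa\lambda_i$.

Suppose $\lambda_j=0$. Each class has total weight $L/2$, so some $i$ in the class of $j$ has $\lambda_i\ge L/T$. Moving weight from $i$ to $j$ is feasible and raises the objective at rate at least $\kappa L/T-8\theta L/3>0$. This contradicts optimality, so every $\lambda_j$ is positive.

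The average defining $b_0$ thus runs over the whole training set. As $\sum_jy_j=\sum_i\lambda_iy_i=0$ there, only $E$ contributes, and $|b_0|\le\theta L/3$. For a test image $t$,

$$\Big|\sum_i\lambda_iy_i\widehat G_{it}+b_0+\theta Ly_t\Big|\le\tfrac23\theta L .$$

The predicted label is $-y_t$, which proves (a).

For the exact affinity, $A(1+h,1+h)-A(1+h,1-h)$ is positive and $O(\eta^2)$. Hence $G$ has the form (5) with $E=0$ and $-C\eta^2\le\theta<0$. The same argument, with $|\theta|$ in the error bounds, gives the label $y_t$. This proves (b). ∎

### A.3. Proof of Theorem 2

**Upper bound.** Put $E=\widehat G-G$. The function $\psi$ is Lipschitz and $n^{-1/2}\le\varepsilon$, so Lemma 8 gives $\mathbb EE_{ij}^2\le C\varepsilon^2$. Consequently

$$\mathbb E\|E\|_{\rm op}\le\mathbb E\|E\|_F\le C\tau,\qquad\mathbb E\|E\mathbf e_i\|\le C\varepsilon\sqrt T\le C\sqrt\tau .$$

Let $P$ project onto the negative eigenspace of $\widehat G$, and let $W=\widehat G_+-\widehat G=-\widehat GP$. This matrix is PSD, so $|W_{ij}|\le\frac12(W_{ii}+W_{jj})$. Since $G$ is PSD, $W_{ii}\le\|E\|_{\rm op}$.

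For a second bound, put $x=P\mathbf e_i$. Then $\|x\|\le1$ and $x^\top\widehat Gx\le0$, so $x^\top Gx\le\|E\|_{\rm op}$. Cauchy–Schwarz for the form $G$, with $G_{ii}=1$, gives

$$W_{ii}=-\mathbf e_i^\top Gx-\mathbf e_i^\top Ex\le\|E\|_{\rm op}^{1/2}+\|E\mathbf e_i\|.$$

Take expectations, and note that $\varepsilon\le\min\{\tau,\sqrt\tau\}$.

**The images for the lower bound.** Let $c_0$ be small and $C_0$ large, to be fixed below. Let $m$ be the least even integer with $m\ge C_0T/(\varepsilon n)$. Put

$$N=\lfloor T/2\rfloor-m,\qquad\delta_0=c_0\min\{1,\sqrt{\tau/m}\},\qquad h_0=\delta_0g_0 .$$

We have

$$T/m\ge\tfrac12\min\{T/2,\ \varepsilon n/C_0\}. \tag{6}$$

So, for large $n$ and $T$, we have $N\ge T/4$, and $\delta_0/\sqrt\varepsilon$ is as large as we wish.

Take $h$ from Lemma 6. Use $N$ *common* images from each of $1\pm h$ and $m$ *rare* images from each of $1\pm h_0$. If $T$ is odd, add one uniform image. All these densities lie in $\mathcal P_s$.

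**Reduction to a $2\times2$ matrix.** Define

$$\Psi(p,q)=\tfrac12\big[\psi(\bar A(p,q))+\psi(\bar A(q,p))\big],\qquad D(h,h')=\tfrac12\big[\Psi(1+h,1+h')-\Psi(1+h,1-h')\big].$$

Let $M$ have unit diagonal and off-diagonal entries $\Psi(p_i,p_j)$. By Lemma 8,

$$\max_{ij}|M_{ij}-G_{ij}|\le C\varepsilon,\qquad\mathbb E\|\widehat G-M\|_F\le CT/\sqrt n. \tag{7}$$

Let $\mathbf u$ equal $\pm(2m)^{-1/2}$ on the images from $1\pm h_0$ and zero elsewhere. Define the unit vector $\mathbf v$ likewise on the common images. By (2), their span is invariant under $M$, which acts on it as

$$\begin{pmatrix}2mD(h_0,h_0)+d_0&b\\ b&2ND(h,h)+d_1\end{pmatrix},\qquad b=2\sqrt{mN}\,D(h,h_0). \tag{8}$$

Here $d_0=1-\Psi(1+h_0,1+h_0)$ and $d_1=1-\Psi(1+h,1+h)$ are $O(\varepsilon)$. Lemma 6 and (2) give $D(h,h)=0$. Lemma 8 gives $D(h_0,h_0)=O(\delta_0^2)$. Also $\mathbf u^\top G\mathbf u=O(m\delta_0^2)$.

**The size of $b$.** Because $\delta_0/\sqrt\varepsilon$ is large, a rare and a common density have affinity at most $1-c\delta_0^2$. By Lemma 8, the corresponding means $\bar A$ lie in $(0,1)$, where $\psi'\asymp1$. For small $c_0$ and large $n$, Lemma 5 shows that $\Lambda(h,h_0)$ and $\Lambda(h_0,h)$ are both positive and of order $\delta_0\sqrt\varepsilon$. The mean value theorem now yields

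$$b\asymp\delta_0\sqrt{m\tau}=c_0\min\{\tau,\sqrt{m\tau}\}, \tag{9}$$

with constants independent of $c_0$ and $C_0$.

The competing terms satisfy

$$\varepsilon\le m\delta_0^2\le Cc_0b,\qquad\frac T{\sqrt n}\le\min\Big\{\frac\tau{\varepsilon\sqrt n},\sqrt{\frac{m\tau}{C_0}}\Big\}.$$

Given a small $\zeta>0$, choose $c_0$, then $C_0$, and then $n_0,T_0$, so that

$$\varepsilon+m\delta_0^2+T/\sqrt n\le\zeta b. \tag{10}$$

The matrix (8) is then within $C\zeta b$ of $\left(\begin{smallmatrix}0&b\\b&0\end{smallmatrix}\right)$. By Lemma 7 and (7), every 1-Lipschitz $f$ satisfies

$$\mathbb E\Big|\mathbf u^\top\big(f(\widehat G)-G\big)\mathbf u-\frac{f(b)+f(-b)}2\Big|\le C\zeta b, \tag{11}$$

with $C$ independent of $\zeta$. For the projection, the fraction equals $b/2$.

**An off-diagonal entry.** Obtain $\mathbf w$ from $\mathbf u$ by changing the signs on half of each rare group. Then $M\mathbf w=d_0\mathbf w$ and $G\mathbf w=0$. With $\Xi=\widehat G_+-G$, Lemma 7 and (10) give $\mathbb E|\mathbf w^\top\Xi\mathbf w|\le C\zeta b$. For small $\zeta$,

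$$\mathbb E\,(\mathbf u+\mathbf w)^\top\Xi(\mathbf u-\mathbf w)=\mathbb E\big[\mathbf u^\top\Xi\mathbf u-\mathbf w^\top\Xi\mathbf w\big]\ge b/4 .$$

The vectors $\mathbf u\pm\mathbf w$ have disjoint supports, and each has $\ell_1$ norm $\sqrt{2m}$. Hence $\mathbb E|\Xi_{ij}|\ge b/(8m)$ for some $i\ne j$. Finally, (9), (6) and $\varepsilon^2n\ge1$ give

$$b/m\ge c\min\{\tau/m,\sqrt{\tau/m}\}\ge c\min\{\tau,\sqrt\tau,\varepsilon\sqrt n\}. \tag{12}$$

This proves the lower bound. ∎

### A.4. Proof of Theorem 3

For the upper bound, use the projection when $\tau\le1$ and $f=0$ otherwise. For the lower bound, keep the number $b$ from Section A.3, which does not depend on $f$.

Suppose first that $f(b)\ge b/2$. Since $f(-b)\ge0$, (11) gives $\mathbb E\,\mathbf u^\top(f(\widehat G)-G)\mathbf u\ge b/8$. As $\|\mathbf u\|_1^2=2m$, (12) yields

$$\mathcal R_f\ge\frac b{16m}\ge c\min\{\tau,1\}.$$

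Suppose instead that $f(b)<b/2$. We build a second collection in which the eigenvalue $b$ ought to be kept. Fix $\delta_*>0$ with $1\pm\delta_*g_0\in\mathcal P_s$. By Lemma 8, $D(\delta_*g_0,\delta_*g_0)\ge c_1>0$ for large $n$. Put $m'=\lceil b/c_1\rceil$. Since $b\le C\varepsilon T$, we have $m'\le T/2$ for large $n$ and $T$.

Take $m'$ images from each of $1\pm\delta'g_0$, where $0\le\delta'\le\delta_*$, and let the rest be uniform. Define $G',\widehat G',M',\mathbf u'$ as before. Then $\mathbf u'$ is an eigenvector of $M'$, with eigenvalue

$$2m'D(\delta'g_0,\delta'g_0)+1-\Psi(1+\delta'g_0,1+\delta'g_0).$$

This is continuous in $\delta'$. At $\delta'=0$ it is $O(\varepsilon)$, hence less than $b$ by (10), and at $\delta'=\delta_*$ it is at least $2b$. Choose $\delta'$ to make it equal to $b$.

Now $\mathbf u'^\top f(M')\mathbf u'=f(b)<b/2$. The bounds (7) also hold for this collection, so for large $n$

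$$\mathbf u'^\top G'\mathbf u'\ge b-Cm'\varepsilon\ge b-C\zeta b .$$

Lemma 7 and (10) imply $\mathbb E|\mathbf u'^\top(f(\widehat G')-G')\mathbf u'|\ge b/4$. Therefore, by (9),

$$\mathcal R_f\ge\frac b{8m'}\ge c\min\{b,1\}\ge c\min\{\tau,1\}.\qquad∎$$
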